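# A limit on the use of unlabeled data by model selection criteria in semi-supervised classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The criterion AIC$_{cond}$ of Vandewalle, Biernacki, Celeux and Govaert selects a generative classifier from $n$ points, of which $n_\ell$ are labeled. We ask how far it can be improved by any criterion, that is, by any score computed model by model. We consider two classes, two candidate models, and predictor spaces of unrestricted size. Let $R_1$ be the worst-case predictive deviance of the selected model when one candidate is true and the marginal distribution separates the candidates. Let $R_2$ be the worst case when one candidate only has the right class probabilities.

For fully specified models with class probabilities in $[1/4,3/4]$, every criterion with $R_1\le1/128$ has $R_2\gtrsim\min(n_\ell,1/R_1)$. A randomly rounded AIC$_{cond}$ attains this order down to $R_1\asymp n_\ell/n$. A rule that compares the two models directly pays only $\log(1/R_1)$. Hence a uniformly consistent criterion can reach the rate $1/n$ if and only if $n=o(n_\ell^2)$, while a direct comparison can do so if and only if $\log n=o(n_\ell)$.

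For a family of Gaussian discriminant models under local asymptotics we obtain exact constants. The optimal product $R_1R_2$ for criteria tends to $\kappa\approx0.403$ as the labeled fraction and then $R_1$ tend to zero. Both risks of AIC$_{cond}$ tend to $\kappa_0\approx0.663$ as the labeled fraction tends to zero.

**Key-words:** Generative Models, Semi-Supervised Classification, Information Criteria, Predictive Deviance, Minimax Lower Bounds, AIC, AIC$_{cond}$

## 1 Introduction

Unlabeled data can serve a generative classifier in two ways: they help to estimate its parameters, and they help to choose the model. The first use is well understood. The gain under a true model is quantified in [7, 13], and the damage under a wrong model is studied in [9, 17].

The second use involves a conflict. AIC and BIC exploit the whole sample, but they reward a good fit of the marginal distribution $p(x)$ even when it comes with a poor classifier. The criterion BEC of Bouchard and Celeux [5] targets the conditional distribution $p(z|x)$ instead. So does AIC$_{cond}$, which Vandewalle, Biernacki, Celeux and Govaert [16] designed for samples in which most points are unlabeled. One would like a criterion as accurate as AIC when some model is true and as safe as AIC$_{cond}$ otherwise.

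Earlier work suggests that such a compromise should be cheap. For general estimators, doing very well under a restriction costs only a logarithmic factor when the restriction fails; see Bickel [3], Brown and Low [6], and the recent treatment by Armstrong, Kline and Sun [2]. The same logarithm appears here for rules that look at both models at once.

Our main result is that **for criteria the price is exponentially larger**. Dividing the risk of AIC$_{cond}$ under a true model by a large factor multiplies its risk under misspecification by a comparable factor, up to the point of inconsistency. The only property of a criterion that we use is that it ranks models transitively. The bound is a worst case over large predictor spaces. It is attained, and in a Gaussian setting we find its exact constant.

Pairwise tests are a classical substitute for likelihood scores in robust density estimation [4]. Aiyer, Mansour, Moran and Shao [1] distinguish scores from general comparisons of generative models and study the limits of the perplexity score. We know of no earlier lower bound over all criteria for the semi-supervised problem.

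Section 2 defines the procedures and their risks. Section 3 gives the finite-sample bounds and Section 4 the Gaussian constants. Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2 Selecting a generative model from partly labeled data

### 2.1 Notation

There are two classes, $z\in\{-1,1\}$. The sample $\mathcal D=(\mathbf x,\mathbf z)$ consists of $n$ independent draws from a distribution $P$, of which the first $n_\ell\ge1$ keep their labels. We put $\beta=n_\ell/n$.

For a model $m$ of dimension $\nu_m$, let $\hat\theta^m_{\mathbf x,\mathbf z}$ and $\hat\theta^m_{\mathbf x}$ be the maximum likelihood estimators computed with and without the labels. As in [16],

$$\mathrm{AIC}(m)=2\log p(\mathbf x,\mathbf z;\hat\theta^m_{\mathbf x,\mathbf z})-2\nu_m,$$

$$\mathrm{AIC}_{cond}(m)=2\log p(\mathbf z|\mathbf x;\hat\theta^m_{\mathbf x,\mathbf z})-4\log\frac{p(\mathbf x;\hat\theta^m_{\mathbf x})}{p(\mathbf x;\hat\theta^m_{\mathbf x,\mathbf z})}.$$

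The loss of $m$ is its predictive deviance

$$\Delta(m)=2n_\ell\,\mathbb E_{(x,z)\sim P}\log\frac{P(z|x)}{p(z|x;\hat\theta^m_{\mathbf x,\mathbf z})}.$$

Its expectation is the target (8) of [16]. A deviance of order $1$ corresponds to the supervised rate $1/n_\ell$ per prediction, and a deviance of order $\beta$ to the rate $1/n$.

### 2.2 Rules and criteria

A *rule* receives two models, the sample and an independent random seed $U$, and returns one of the models, $\hat m$.

A *criterion* is a rule that returns the model with the larger score $C(m,\mathcal D,U)$, ties being broken by a fair coin. The score is any measurable function. It may depend on the sample sizes and on the predictor space, but not on the competing model. AIC, BIC, BEC and AIC$_{cond}$ are criteria. So is cross-validation, with the folds as seed, and so is any function of these scores.

Two further procedures will be used. Both depend on a number $a>0$.

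The *rounded criterion* is

$$C_a(m)=\Big\lfloor \frac{\mathrm{AIC}_{cond}(m)}a+U\Big\rfloor+\frac14\arctan\mathrm{AIC}(m),$$

where $U$ is uniform on $[0,1]$ and common to all models. It rounds AIC$_{cond}$ to a randomly shifted grid and lets AIC break the ties. Shifted grids are a familiar device, used for instance in [10].

The *veto rule* $V_a$ returns the choice of AIC, unless the other model has an AIC$_{cond}$ larger by more than $a$. This is a lexicographic semiorder in the sense of Tversky [14]. It is not transitive, so it is not a criterion.

### 2.3 Two risks

We evaluate a rule under two hypotheses.

**(H1)** One of the two models contains $P$.

**(H2)** One of the two models gives the true $P(z|x)$ at the parameter that best fits the marginal distribution of $x$.

(H1) is the hypothesis of [16]. The weaker (H2) is the one used by Shimodaira and Maeda [12]. It describes a model that is wrong about $x$ but right for classification.

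We write $R_1$ and $R_2$ for the suprema of $\mathbb E\,\Delta(\hat m)$ under (H1) and (H2), so that $R_1\le R_2$. Each of the next two sections specifies the class over which the suprema are taken.

## 3 A lower bound for every criterion

In this section the predictor takes finitely many values and the models are fully specified. A model is a pair $m=(f,\tau)$, where $f$ is a distribution for $x$ and $\tau(x)=p(1|x)\in[1/4,3/4]$. Then AIC$_{cond}(m)$ is twice the conditional log-likelihood, and (H2) says that one model has the true $\tau$.

Under (H1), with true model $(f,\tau)$ and competitor $m'=(f',\tau')$, we also require

$$\frac{\Delta(m')}{2n_\ell}\le H^2(f,f'):=\sum_x\big(\sqrt{f(x)}-\sqrt{f'(x)}\big)^2. \tag{1}$$

Thus the marginal distributions differ at least as much as the classifiers do, and the unlabeled data are informative about the choice. The suprema $R_1$ and $R_2$ run over all finite predictor spaces and all such problems.

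**Proposition 1** *For all $n\ge n_\ell\ge1$, every criterion satisfies*

$$64\,K R_1+\frac{19}{K}R_2\ge1\qquad\text{for }K=1,\dots,n_\ell. \tag{2}$$

*In particular,*

$$R_2\ge\frac1{38}\min\Big\{n_\ell,\Big\lfloor\frac1{128R_1}\Big\rfloor\Big\}. \tag{3}$$

*The same holds if the loss in both risks is replaced by $2n_\ell$ times the excess misclassification rate.*

The proof, in Appendix A, builds a chain of models $m_0,\dots,m_K$ along which the marginal fit gets worse and the classifier gets better. Seen through any two neighbors $m_j,m_{j+1}$, the sample could have come from $m_j$. So a criterion with small $R_1$ ranks $m_j$ above $m_{j+1}$. By transitivity it ranks $m_0$ above $m_K$, although $m_K$ has the true class probabilities and $m_0$ has a deviance of order $K$.

The next proposition, proved in Appendix B, shows that (3) has the right order and that general rules escape it.

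**Proposition 2** *For all $n\ge n_\ell\ge 1$ and $a>0$, AIC has $R_1\le2\beta$, and the following bounds hold.*

| Procedure | $R_1$ is at most | $R_2$ is at most |
|---|---|---|
| AIC$_{cond}$ | $4$ | $4$ |
| Rounded criterion $C_a$ | $6/a+2\beta$ | $3a+4$ |
| Veto rule $V_a$ | $4e^{-a/4}+2\beta$ | $3a+4$ |

*Moreover, every rule satisfies $R_2\ge\min\{n_\ell/8,\ \tfrac12\log(1/R_1)\}-2$.*

The last inequality is a constrained risk bound of the type in [6], included for comparison.

The deviance is always $O(n_\ell)$ in this class. So for $4\beta\le\varepsilon\le1/128$, the smallest $R_2$ among criteria with $R_1\le\varepsilon$ is of order $\min(n_\ell,1/\varepsilon)$, and $C_{12/\varepsilon}$ attains it.

Now let $n_\ell\to\infty$, with $n$ any function of $n_\ell$. Say that a sequence of rules *has rate $1/n$* if $R_1=O(\beta)$, as AIC does. Say that it is *uniformly consistent* if $R_2=o(n_\ell)$, so that its loss per prediction tends to zero under (H2).

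**Corollary 1** *In the class of this section, a uniformly consistent criterion with rate $1/n$ exists if and only if $n=o(n_\ell^2)$. A uniformly consistent rule with rate $1/n$ exists if and only if $\log n=o(n_\ell)$.*

Necessity follows from the two lower bounds. For sufficiency, use $C_a$ with $a=1/\beta$ and $V_a$ with $a=4\log(e/\beta)$.

## 4 Exact constants for Gaussian models

We now turn to regular models with estimated parameters and a fixed labeled fraction, as in [16]. Write $x=(v,w)\in\mathbb R\times\mathbb R^d$. The classes are equiprobable and

$$x\,|\,z\sim\mathcal N\big(z\,(1,\theta),\,I_{d+1}\big).$$

A model is a linear subspace $V\subset\mathbb R^d$ for $\theta$, of dimension at most a fixed $\nu\ge1$. It specifies which linear features of $w$ may discriminate. Coordinate subspaces correspond to variable selection.

Put $\iota=\mathbb E\tanh^2v$ and $\theta_u=u/\sqrt{(1-\iota)n_\ell}$. For $\mu,h\in\mathbb R^d$ the data follow

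$$P_{\mu,h}(x,z)=p(x;\theta_\mu)\,p(z|x;\theta_h).$$

Let $\Pi_V$ denote orthogonal projection on $V$. In this local setting (H1) means $\mu=h\in V$, and (H2) means $h=\Pi_V\mu$, for one of the two candidates $V$. The asymptotic risk is

$$\lim_{L\to\infty}\ \limsup_{n\to\infty,\ n_\ell/n\to\beta}\ \mathbb E\min\{L,\Delta(\hat V)\}.$$

Let $\bar R_1$ and $\bar R_2$ be its suprema over $d$, over pairs of models, and over $(\mu,h)$ satisfying (H1) and (H2) respectively. The dimension and the models are thus fixed while $n\to\infty$.

With $D_t\sim\mathcal N(-t^2,4t^2)$, define

$$\kappa_0=\sup_{t>0}t^2\,\mathbb P(D_t\ge0)\approx0.663,\qquad \kappa=\frac14\sup_{t>0}t^2\,\mathbb E D_t^+\approx0.403.$$

**Proposition 3** *For every $\delta>0$ there is $\varepsilon_0>0$ with the following property. For all $\nu\ge1$, $\beta\in(0,1]$ and $0<\varepsilon\le\varepsilon_0$, every criterion with $\bar R_1\le\varepsilon$ has*

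$$\bar R_2\ge\frac{\kappa-\delta}{\varepsilon}.$$

**Proposition 4** *Fix $\nu\ge1$ and $a\ge1$, and let $\beta\to0$.*

1. *The rounded criterion has $\bar R_1\le4\kappa/a+o(1)$ and $\bar R_2\le a/4+3\sqrt a+o(1)$. Hence $\kappa$ cannot be increased in Proposition 3.*
2. *The veto rule has $\bar R_1\le3e^{-a/4}+o(1)$ and $\bar R_2\le2a+3+o(1)$. AIC has $\bar R_1=O(\beta)$.*
3. *For AIC$_{cond}$, both $\bar R_1$ and $\bar R_2$ tend to $\kappa_0$. Every rule has $\bar R_1+\bar R_2\ge2\kappa_0-o(1)$.*

These are proved in Appendices C and D.

By part 3, AIC$_{cond}$ is minimax in this limit, and neither of its risks can be lowered without raising the other. Its worst-case loss nevertheless stays at the supervised rate as the unlabeled data come to dominate, even under a true model. The proof shows that this already happens when deciding whether to keep a single variable.

The product of the two risks of AIC$_{cond}$ is $\kappa_0^2\approx0.439$. A criterion that makes $\bar R_1$ small can lower this product only to about $0.403$.

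## 5 Discussion

In the worst case over the classes studied here, no choice of penalty or resampling scheme gives a criterion both the accuracy of AIC and the safety of AIC$_{cond}$. A criterion can exchange one for the other in inverse proportion, and rounding does so optimally. Ties were reported as a weakness of cross-validation in [16]. The rounded criterion creates them on purpose, so that the unlabeled data can decide between models that the labels barely distinguish. To do substantially better, the assessment of a model must depend on its competitors, as in the veto rule.

The lower bounds use non-nested models and a predictor with many levels or many coordinates. They do not exclude a better criterion tailored to one small family known in advance. They apply to any criterion meant for general collections of models, since these include pairs, but the upper bounds are proved for pairs only. In the Gaussian setting, we have not determined the exact frontier for criteria between AIC$_{cond}$ and the limit $\bar R_1\to0$.

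## A Proof of Proposition 1

We begin with a comparison of sampling with and without replacement. Bounds of this kind are studied in [8].

**Lemma 1** *Partition $\{1,\dots,M\}$ into at most $b$ blocks and draw $q<M$ elements. Every sequence of block memberships is at most $(1-q/M)^{-b}$ times as probable without replacement as with replacement.*

**Proof of Lemma 1**

Let $\varphi(M,q)=\prod_{0\le i<q}(1-i/M)$. Suppose block $c$ has $M_c\ge1$ elements and is drawn $q_c\le M_c$ times; other sequences have probability zero without replacement. The ratio of the two probabilities is $\prod_c\varphi(M_c,q_c)/\varphi(M,q)$.

The function $\psi(u)=\int_0^u\log(1-v)\,dv$ is concave and decreasing. Comparing sums with integrals gives

$$M\psi(q/M)\le\log\varphi(M,q)\le M\psi\big((q-1)^+/M\big).$$

By Jensen's inequality, $\sum_c\log\varphi(M_c,q_c)\le M\psi((q-b)^+/M)$. The logarithm of the ratio is therefore at most

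$$M\psi\big((q-b)^+/M\big)-M\psi(q/M)\le-b\log(1-q/M).\qquad\square$$

**Proof of Proposition 1**

By Taylor's formula, the Kullback–Leibler divergence between Bernoulli laws satisfies

$$2(p-p')^2\le \mathrm{kl}(p,p')\le\tfrac83(p-p')^2\qquad\text{for }p,p'\in[\tfrac14,\tfrac34]. \tag{4}$$

*The models.* Let $M=8n_\ell$ and let $N$ be a large integer. The predictor is

$$x=(r,k,s,l)\in\mathcal X=\{1,\dots,2n_\ell\}\times\{1,\dots,M\}\times\{-1,1\}\times\{1,\dots,N\}.$$

For $j=0,\dots,K$, define $m_j=(f_j,\tau_j)$ as follows. The distribution $f_j$ is uniform on $\{r\le n_\ell+j\}$. The class probability is $\tau_j=(1+\eta_j\sigma_j)/2$, where

$$\sigma_j(x)=\begin{cases}-s&\text{if }j<k\le K,\\ s&\text{otherwise,}\end{cases}\qquad \eta_j=\frac12-\frac{K-j-1}{M-1}\ \ (j<K),\qquad\eta_K=\frac12.$$

All $\eta_j$ lie in $[3/8,1/2]$. Put $m_{K+1}=m_0$. Problem $j$ is the choice between $m_j$ and $m_{j+1}$ under $P_j$, where $P_j=m_j$ for $j<K$ and $P_K=(f_0,\tau_K)$.

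*The losses.* Let $j<K$. On the set $\{k=j+1\}$, of probability $1/M$, we have $3/8\le|\tau_j-\tau_{j+1}|\le1/2$. Elsewhere the difference is at most $1/(2M-2)$. By (4), under $P_j$,

$$\frac9{128}\le\Delta(m_{j+1})\le\frac13.$$

Also $H^2(f_j,f_{j+1})=2-2\sqrt{1-1/(n_\ell+j+1)}\ge1/(2n_\ell)$. So problem $j$ satisfies (H1) and (1).

Problem $K$ satisfies (H2). Since $\sigma_0\ne\sigma_K$ on $\{k\le K\}$, it has $\Delta(m_0)\ge9K/128$.

The Bayes classifier under $P_j$ is $\sigma_j$. Hence $2n_\ell$ times the excess error rate of the wrong model is at least $3/32$ for $j<K$, and equals $K/8$ for $j=K$. These values exceed the lower bounds just obtained for $\Delta$, so what follows applies to both losses.

*Transitivity.* Let $\pi$ be a uniform random permutation of $\mathcal X$, acting on models and samples. Let $g_j(\mathcal D)$ be the probability, over $\pi$, the seed and the tie-breaking, that the criterion applied to $\pi\mathcal D$ prefers $\pi m_{j+1}$ to $\pi m_j$.

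The fair coins can be realized by attaching an independent uniform variable to each model. The criterion then orders the $K+1$ models strictly, and a strict order has no cycle. Therefore

$$\sum_{j=0}^Kg_j(\mathcal D)\ge1\quad\text{for every }\mathcal D. \tag{5}$$

Permuted problems belong to the same classes and have the same losses, so

$$\mathbb E_{P_j}g_j\le\frac{128}9R_1\quad(j<K),\qquad\mathbb E_{P_K}g_K\le\frac{128}{9K}R_2. \tag{6}$$

*What each comparison sees.* The function $g_j$ is invariant under every permutation of $\mathcal X$ that preserves both $m_j$ and $m_{j+1}$. Consider samples whose points $x_i$ are distinct and lie in the support of $P_j$. On such samples $g_j=G_j(W_j)$ for some function $G_j$ with values in $[0,1]$, where

$$W_j=\Big(\big(\mathbf 1\{k_i=j+1\},\sigma_j(x_i)\big)_{i\le n},\ \mathbf z\Big)\quad(j<K),$$

$$W_K=\Big(\big(\mathbf 1\{k_i\le K\},s_i\big)_{i\le n},\ \mathbf z\Big).$$

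Indeed, the two recorded features divide the support of $P_j$ into four cells on which both models are constant. Two such samples with the same $W_j$ differ by a permutation within the cells.

*One law for all comparisons.* Let $Q$ be the law of a sample from $P_K$, modified so that $k_1,\dots,k_{n_\ell}$ are drawn without replacement. Its points lie in the support of every $P_j$.

Under both $Q$ and $P_K$, the $k_i$ are independent of all other coordinates and of the labels. The statistic $W_j$ depends on each $k_i$ only through a partition into at most three blocks, or two blocks if $j=K$. By Lemma 1, for every value $\omega$,

$$Q(W_j=\omega)\le(8/7)^3P_K(W_j=\omega),\qquad Q(W_K=\omega)\le(8/7)^2P_K(W_K=\omega).$$

For $j<K$ we now compare the laws of $W_j$ under $P_K$ and $P_j$. Under both, the points are independent, $k$ is uniform, and $\sigma_j(x)$ is a fair sign independent of $(k,z\sigma_j(x))$. By the choice of $\eta_j$,

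$$\mathbb E_{P_K}[z\sigma_j\mid k\ne j+1]=\frac12-\frac{K-j-1}{M-1}=\mathbb E_{P_j}[z\sigma_j\mid k\ne j+1].$$

So the two laws differ only at labeled points with $k=j+1$, and each such point contributes a ratio of at most $3$. Under $Q$ there is at most one such point. Consequently

$$Q(W_j=\omega)\le3\,(8/7)^3P_j(W_j=\omega)\le\tfrac92\,P_j(W_j=\omega).$$

*Conclusion.* Under each law considered, two points coincide with probability at most $n^2/N$. Integrating (5) under $Q$ and using (6) gives

$$1\le K\cdot\frac92\cdot\frac{128}9R_1+\frac{64}{49}\cdot\frac{128}{9K}R_2+O(Kn^2/N).$$

Letting $N\to\infty$ proves (2). For (3), take $K=\min\{n_\ell,\lfloor1/(128R_1)\rfloor\}$; there is nothing to prove if this is zero. $\square$

## B Proof of Proposition 2

Let $m$ have the true class probabilities and let $m'$ be the other model. Write $\Delta=\Delta(m')$ and $D=\mathrm{AIC}_{cond}(m')-\mathrm{AIC}_{cond}(m)$.

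The Hellinger affinity of two Bernoulli laws is at most $1-(p-p')^2/2$. With (4) this gives

$$\mathbb E\,e^{D/4}\le e^{-3\Delta/32}. \tag{7}$$

We also use $\Delta e^{-3\Delta/32}\le4$ and $D^+\le(4/e)e^{D/4}$. With Markov's inequality, for $a\ge0$,

$$\Delta\,\mathbb P(D\ge a)\le4e^{-a/4},\qquad\Delta\,\mathbb ED^+\le6,$$

$$\Delta\,\mathbb P(D\ge-a)\le\Delta\min\{1,e^{a/4-3\Delta/32}\}\le\tfrac83a+4.$$

AIC$_{cond}$ selects $m'$ only if $D\ge0$, and $C_a$ and $V_a$ select it only if $D\ge-a$. This proves the bounds for AIC$_{cond}$ and all the bounds on $R_2$.

Under (H1), the affinity of the joint distributions is at most that of their marginals. By (1),

$$\Delta\,\mathbb P\big(\mathrm{AIC}(m')\ge\mathrm{AIC}(m)\big)\le\Delta\big(1-H^2(f,f')/2\big)^n\le\Delta e^{-\Delta/(4\beta)}\le2\beta.$$

Outside this event, $V_a$ selects $m'$ only if $D>a$, and $C_a$ selects it with conditional probability $\min\{1,D^+/a\}$. The bounds on $R_1$ follow.

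For the lower bound we may assume $R_2\le n_\ell/8-1$ and $R_1<1$. Take a binary predictor with $f=(3/4,1/4)$ and $f'=(1/4,3/4)$. Let $\tau\equiv1/2$ and $\tau'\equiv p$. By (4) we can choose $p\in(1/2,3/4]$ with $n_\ell\,\mathrm{kl}(p,1/2)=R_2+1$.

Let $E$ be the event that $(f',\tau')$ is selected over $(f,\tau)$. The law $P'=(f,\tau')$ satisfies (H2), and an error costs $2R_2+2$. So $P'(E)\ge1/2$. The law $P=(f,\tau)$ satisfies (H1) and (1), and by (4) an error costs at least $1$. So $P(E)\le R_1$. The data processing inequality for the two sample laws gives

$$R_2+1\ge P'(E)\log\frac1{P(E)}-\log2\ge\frac12\log\frac1{R_1}-\log2.\qquad\square$$

## C Proof of Proposition 3

Two lemmas are needed. The first is the usual local asymptotic reduction. Put $\gamma=\iota/((1-\iota)\beta)$. Let $\mathbb E_{\mu,h}$ refer to independent vectors $X\sim\mathcal N(\mu,I_d/\gamma)$ and $Y\sim\mathcal N(h,I_d)$, and set $Z=(\gamma X+Y)/(\gamma+1)$.

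**Lemma 2** *Fix $d$ and $\beta$. There are statistics $(X_n,Y_n)$ that converge in law to $(X,Y)$ under each $P_{\mu,h}$. The sample likelihood ratio of $P_{\mu,h}$ to $P_{0,0}$ equals the corresponding Gaussian likelihood ratio at $(X_n,Y_n)$, up to $o_P(1)$. Jointly over finitely many models, and after removing from the criteria terms common to all models, the following limits hold in law:*

$$\begin{aligned}\Delta(V)&\to|\Pi_VZ-h|^2,\\ \mathrm{AIC}_{cond}(V)&\to-|Y-\Pi_VZ|^2-2\gamma|\Pi_V(X-Z)|^2,\\ \mathrm{AIC}(V)&\to-(\gamma+1)|Z-\Pi_VZ|^2-2\dim V.\end{aligned}$$

**Proof of Lemma 2**

Up to terms free of $\theta$,

$$\log p(x;\theta)=-\tfrac12|\theta|^2+\log\cosh(v+\langle\theta,w\rangle),$$

$$\log p(z|x;\theta)=z\langle\theta,w\rangle-\log\cosh(v+\langle\theta,w\rangle).$$

At $\theta=0$ the scores are $w\tanh v$ and $w(z-\tanh v)$. They are uncorrelated, with covariances $\iota I_d$ and $(1-\iota)I_d$. Third derivatives are bounded by a constant times $|w|^3$.

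Taylor's formula therefore shows, under $P_{0,0}$ and uniformly for bounded $u$, that the marginal and conditional log-likelihood ratios of $\theta_u$ to $0$ are

$$\gamma\big(\langle u,X_n\rangle-\tfrac12|u|^2\big)+o_P(1)\qquad\text{and}\qquad\langle u,Y_n\rangle-\tfrac12|u|^2+o_P(1),$$

where $X_n$ and $Y_n$ are normalized sums of scores. The central limit theorem and Le Cam's third lemma give their limits.

The marginal model is identifiable, because the first coordinate of the mean is fixed. The log-likelihoods tend to $-\infty$ quadratically in $|\theta|$. Standard likelihood theory [15, Chapters 5–7] then gives $\sqrt n$-consistency. In the scale $u$, the two estimators in model $V$ are $\Pi_V(\gamma X_n+Y_n)/(\gamma+1)+o_P(1)$ and $\Pi_VX_n+o_P(1)$. Finally, the deviance of $\theta_u$ tends to $|u-h|^2$ locally uniformly. Substitution and contiguity complete the proof. $\square$

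**Lemma 3** *Fix $t,b>0$. Let $\chi$ be the density of $D_t$, and put $p=\int_0^b\chi$ and $\bar y=p^{-1}\int_0^by\chi(y)\,dy$. There are numbers $\delta_K\to0$ and, for each $K$, random variables $y_0,\dots,y_{K-1}$ such that:*

- *each $y_j$ has density at most $(1+\delta_K)\chi/p$;*
- *the law of $\sum_jy_j$ is within $\delta_K$ of $\mathcal N(K\bar y,4K\bar y)$ in total variation.*

**Proof of Lemma 3**

Let $y$ have density $\chi/p$ on $(0,b)$, and let $s^2$ be its variance. We have $-\chi'/\chi=1/4+y/(4t^2)$. Integrating $y(y-\bar y)$ by parts against $-\chi'$ gives

$$\frac{s^2}4+\frac{\operatorname{Cov}(y,y^2)}{4t^2}=\bar y-\frac{b(b-\bar y)\chi(b)}p.$$

The covariance is nonnegative, so $s^2\le4\bar y$.

Take independent copies $y_j^0$ of $y$. Take an independent $\xi\sim\mathcal N(0,4\bar y-s^2)$, and replace it by $0$ if $|\xi|>K^{1/4}$. Set $y_j=y_j^0+\xi/\sqrt K$.

The first property holds because the shift is at most $K^{-1/4}$ and $\log\chi$ is Lipschitz on $[-1,b+1]$. For the second, recall that standardized sums of i.i.d. variables with bounded density and finite variance have densities converging to the normal density [11, Chapter VII]. By Scheffé's lemma they converge in total variation. Adding $\sqrt K\xi$ supplies the missing variance. $\square$

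**Proof of Proposition 3**

We may assume $\bar R_2<\infty$.

*Step 1: passing to the limit experiment.* Fix $d$. Under $P_{0,0}$, use Skorokhod's representation to place the samples and $(X,Y)$ on one probability space, with $(X_n,Y_n)\to(X,Y)$ almost surely. Let $g_n(h,h';X,Y)$ be the conditional probability, given $(X,Y)$, that the criterion prefers the line $\mathbb Rh'$ to the line $\mathbb Rh$. As in (5), the values of $g_n$ along any cycle of distinct lines sum to at least $1$.

The likelihood ratios of Lemma 2 converge in probability and have mean one, as does their limit. So they converge in $L^1$. The probability of preferring $\mathbb Rh'$ under $P_{\mu,h}$ is therefore $\mathbb E_{\mu,h}\,g_n(h,h')+o(1)$.

If $\langle\mu-h,h\rangle=0$, the line $\mathbb Rh$ satisfies (H2), and it satisfies (H1) if $\mu=h$. The loss of the other line is at least $\operatorname{dist}(h,\mathbb Rh')^2-o_P(1)$. In that case

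$$\limsup_n\mathbb E_{\mu,h}\,g_n(h,h')\le\frac{R}{\operatorname{dist}(h,\mathbb Rh')^2}, \tag{8}$$

where $R=\bar R_1$ if $\mu=h$ and $R=\bar R_2$ otherwise.

*Step 2: symmetrization.* We average over rigid motions, as in the Hunt–Stein argument. Let $\phi(u)=O(u+c)$, with $O$ uniform on the orthogonal group and $c\sim\mathcal N(0,d\,I_d)$ independent of $O$. Define

$$\bar g_n(h,h';X,Y)=\mathbb E_\phi\,g_n(\phi h,\phi h';\phi X,\phi Y).$$

For $d\ge2$, the values of $\bar g_n$ along any cycle of distinct points sum to at least $1$. The function $\bar g_n$ is invariant under orthogonal maps. Translating its four arguments by $u$ changes it by at most $|u|/\sqrt d$, which bounds the total variation distance between $c$ and $c+u$.

Fix $K$, regard $\mathbb R^K$ as a subspace of $\mathbb R^d$, and fix $\mu,h,h'\in\mathbb R^K$ with $h\ne h'$. We claim that

$$\limsup_{d\to\infty}\ \limsup_n\ \mathbb E_{\mu,h}\,\bar g_n(h,h')\le\frac R{|h-h'|^2}. \tag{9}$$

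Let $e=(h+c)/|h+c|$. The inner product of $e$ with any fixed vector tends to zero in probability as $d\to\infty$, and the same holds with $h'$ in place of $h$. Hence $\operatorname{dist}(\phi h,\mathbb R\,\phi h')\to|h-h'|$ in probability.

Moreover $\mu'=\mu-\langle\mu-h,e\rangle e$ satisfies $\langle\phi\mu'-\phi h,\phi h\rangle=0$, and $\mu'=h$ if $\mu=h$. Replacing $\mu$ by $\mu'$ changes probabilities by at most $\sqrt\gamma\,|\mu-\mu'|$, which tends to zero in probability. Now apply (8) to $(\phi\mu',\phi h,\phi h')$. Since $0\le g_n\le1$, Fatou's lemma and bounded convergence give (9).

*Step 3: a comparison sees one direction.* Call a law of $(X,Y)$ *admissible* if two conditions hold:

- its first $K$ coordinates have a joint law that does not depend on $d$;
- the remaining coordinates of $\sqrt\gamma X$ and $Y$ are i.i.d. standard normal, independent of the first ones.

For $h\ne h'$ in $\mathbb R^K$, now let $e=(h'-h)/|h'-h|$. We show that there is a function $G$ with values in $[0,1]$, depending on $n,d,h,h'$, such that under every admissible law

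$$\mathbb E\,\bar g_n(h,h')=\mathbb E\,G\big(\langle X-h,e\rangle,\langle Y-h,e\rangle\big)+o(1) \tag{10}$$

as $d\to\infty$, uniformly in $n$.

Translate the arguments by $-h$, at a cost of at most $|h|/\sqrt d$. By invariance under the orthogonal maps fixing $e$, the result depends only on the two inner products in (10) and on one $2\times2$ matrix. This is the Gram matrix of the components of $\sqrt\gamma(X-h)$ and $Y-h$ orthogonal to $e$.

The matrix equals $B+S$, where $B$ depends on the first $K$ coordinates and $S$ is an independent Wishart matrix with $q=d-K$ degrees of freedom. For fixed $B$, the ratio of the density of $B+S$ to that of $S$, evaluated at $S$, equals

$$\det(I-S^{-1}B)^{(q-3)/2}\,e^{\operatorname{tr}B/2}$$

whenever $S-B$ is positive definite. Since $S/q\to I$, this ratio tends to $1$ in probability. So the total variation distance between $B+S$ and $S$ tends to zero. Define $G$ by integrating the matrix argument against the law of $S$. Dominated convergence in $B$ gives (10).

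*Step 4: the chain.* Fix $t$ and $b$, and use the notation of Lemma 3. For large $K$, choose $h_0,\dots,h_K\in\mathbb R^K$ whose increments are linearly independent, have length $t$, and satisfy $|h_K-h_0|^2=K\bar y$. Increments with a common correlation $\rho$, where $1+(K-1)\rho=\bar y/t^2$, have these properties. Put $e_j=(h_{j+1}-h_j)/t$.

Define an admissible law $Q$ with $X$ and $Y$ independent. Let $X\sim\mathcal N(\mu,I_d/\gamma)$, where $\mu\in\mathbb R^K$ solves $\langle\mu-h_j,e_j\rangle=0$ for all $j<K$. Let the first $K$ coordinates of $Y$ solve the linear system

$$|Y-h_j|^2-|Y-h_{j+1}|^2=2t\langle Y-h_j,e_j\rangle-t^2=y_j,\qquad j<K. \tag{11}$$

Consider the pair $(h_j,h_{j+1})$. The variable $\langle X-h_j,e_j\rangle$ has the same law under $Q$ as under $\mathbb E_{h_j,h_j}$. Under $\mathbb E_{h_j,h_j}$, the left side of (11) has density $\chi$. By Lemma 3 and (10),

$$\mathbb E_Q\,\bar g_n(h_j,h_{j+1})\le\frac{1+\delta_K}p\,\mathbb E_{h_j,h_j}\,\bar g_n(h_j,h_{j+1})+o(1).$$

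Consider next the pair $(h_K,h_0)$. Summing (11) gives $|Y-h_0|^2-|Y-h_K|^2=\sum_jy_j$. The left side is an invertible affine function of the coordinate of $Y$ along $h_0-h_K$. Under $\mathbb E_{\mu,h_K}$ its law is $\mathcal N(K\bar y,4K\bar y)$. By Lemma 3 and (10),

$$\mathbb E_Q\,\bar g_n(h_K,h_0)\le\mathbb E_{\mu,h_K}\,\bar g_n(h_K,h_0)+\delta_K+o(1).$$

Add these $K+1$ inequalities, let $n\to\infty$ and then $d\to\infty$, and use (9):

$$1\le(1+\delta_K)\frac{K\varepsilon}{pt^2}+\frac{\bar R_2}{K\bar y}+\delta_K.$$

Taking $K=\lfloor pt^2/(2\varepsilon)\rfloor$ gives, as $\varepsilon\to0$,

$$\varepsilon\bar R_2\ge\frac{t^2p\bar y}4-o(1)=\frac{t^2}4\int_0^by\chi(y)\,dy-o(1).$$

The error term depends only on $t$, $b$ and $\varepsilon$. It remains to choose $t$ and $b$ so that the main term exceeds $\kappa-\delta/2$. $\square$

## D Proof of Proposition 4

Let $V$ satisfy (H2), let $V'$ be the other model, and put $D=\mathrm{AIC}_{cond}(V')-\mathrm{AIC}_{cond}(V)$. Given the data, the probability of selecting $V'$ is at most $\psi_2(D)$. It is also at most $\psi_1(D)+\mathbf 1\{\mathrm{AIC}(V')\ge\mathrm{AIC}(V)\}$. The functions are as follows.

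| Procedure | $\psi_1(D)$ | $\psi_2(D)$ |
|---|---|---|
| AIC$_{cond}$ | $\mathbf 1\{D\ge0\}$ | $\mathbf 1\{D\ge0\}$ |
| $C_a$ | $\min\{1,D^+/a\}$ | $\min\{1,(1+D/a)^+\}$ |
| $V_a$ | $\mathbf 1\{D\ge a\}$ | $\mathbf 1\{D\ge-a\}$ |

These bounds are upper semicontinuous. By the portmanteau theorem it suffices to bound the risks in the limit experiment of Lemma 2. Since $\beta\to0$, we may assume $\gamma\ge1$.

*Expansion.* Write $X=\mu+\xi/\sqrt\gamma$ and $Y=h+\zeta$. Let $F=V+V'$ and $W=|\Pi_F\xi|+|\Pi_F\zeta|$. The moments of $W$ are bounded in terms of $\nu$ alone. Put $u=\Pi_{V'}\mathbb EZ-h\in F$ and $t=|u|$. Since $\Pi_V\mathbb EZ=h$,

$$\Pi_VZ=h+r,\qquad\Pi_{V'}Z=h+u+r',\qquad|r|,|r'|\le W/\sqrt\gamma.$$

Thus $\Delta(V)\le W^2/\gamma$ and $\Delta(V')\le(t+W/\sqrt\gamma)^2$.

The penalty of $V$ in AIC$_{cond}$ is $2\gamma|\Pi_V(X-Y)|^2/(\gamma+1)^2\le2W^2/\gamma$, and that of $V'$ is nonnegative. Therefore

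$$D\le|\zeta-r|^2-|\zeta-u-r'|^2+\frac{2W^2}\gamma\le\big(2\langle\zeta,u\rangle-t^2\big)+\frac{7W(W+t)}{\sqrt\gamma}. \tag{12}$$

The term in parentheses has the law of $D_t$. For each $\psi$ in the table we deduce, uniformly over all problems,

$$\mathbb E[\Delta(V')\psi(D)]\le\sup_{t>0}t^2\,\mathbb E\psi(D_t)+o(1)\qquad(\gamma\to\infty). \tag{13}$$

To see this, replace $\Delta(V')$ and $D$ by their upper bounds, which is allowed because $\psi$ is nondecreasing. Take any sequence of problems with $\gamma\to\infty$ and $t\to t_0\in[0,\infty]$. The integrand vanishes unless $t^2\le a+9Wt+7W^2$. So it is at most a constant times $a+W^2$, and it is uniformly integrable. If $t_0$ is $0$ or $\infty$, it tends to zero in probability. Otherwise it converges in law to $t_0^2\psi(D_{t_0})$. This proves (13).

*The contribution of AIC.* Under (H1), $\mathbb EZ=h$. If $\mathrm{AIC}(V')\ge\mathrm{AIC}(V)$, then

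$$|\Pi_FZ-\Pi_{V'}Z|^2\le|\Pi_FZ-h|^2+2\nu/\gamma.$$

Since $|\Pi_FZ-h|\le W/\sqrt\gamma$, it follows that $\Delta(V')\le4(W^2+\nu)/\gamma$. This event therefore contributes $O(\beta)$ to the risk, as does $\Delta(V)$. In particular AIC has $\bar R_1=O(\beta)$. For the three procedures in the table we obtain

$$\bar R_i\le\sup_{t>0}t^2\,\mathbb E\psi_i(D_t)+o(1),\qquad i=1,2.$$

*Part 1.* The bound on $\bar R_1$ follows from the definition of $\kappa$. For $t^2\le2a$,

$$t^2\,\mathbb E\psi_2(D_t)\le t^2\Big(1-\frac{t^2}a\Big)^++\frac{2t^3}{a\sqrt{2\pi}}\le\frac a4+3\sqrt a.$$

For $t^2>2a$, the left side is at most $t^2\Phi(-t/4)\le4\kappa_0\le3$, where $\Phi$ is the standard normal distribution function. The product of the two risk bounds tends to $\kappa$ as $a\to\infty$.

*Part 2.* We have $\mathbb Ee^{D_t/4}=e^{-t^2/8}$ and $t^2e^{-t^2/8}\le3$. Markov's inequality gives $t^2\,\mathbb P(D_t\ge a)\le3e^{-a/4}$ and

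$$t^2\,\mathbb P(D_t\ge-a)\le t^2\min\{1,e^{a/4-t^2/8}\}\le2a+3.$$

*Part 3.* For AIC$_{cond}$ we have shown $\bar R_1\le\bar R_2\le\kappa_0+o(1)$. For the lower bound, take $d=1$ and the nested models $\{0\}$ and $\mathbb R$.

Under $P_{t,t}$ the model $\mathbb R$ satisfies (H1), and the limiting loss of $\{0\}$ is $t^2$. Under $P_{t,0}$ the model $\{0\}$ satisfies (H2). The limiting loss of $\mathbb R$ is then $Z^2$, which tends to $t^2$ in probability as $\gamma\to\infty$.

By Lemma 2, the total variation distance between the two sample laws tends to $1-2\Phi(-t/2)$. So the two error probabilities of any rule sum asymptotically to at least $2\Phi(-t/2)=2\,\mathbb P(D_t\ge0)$. Choosing the $t$ that attains $\kappa_0$ gives $\bar R_1+\bar R_2\ge2\kappa_0-o(1)$. Together with the upper bound, this shows that both risks of AIC$_{cond}$ tend to $\kappa_0$. $\square$

## References

[1] S. Aiyer, Y. Mansour, S. Moran, and H. Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.

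[2] T. B. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. arXiv:2305.14265, 2024.

[3] P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pages 511–528. Academic Press, 1983.

[4] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré (B)*, 42:273–325, 2006.

[5] G. Bouchard and G. Celeux. Selection of generative models in classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28:544–554, 2006.

[6] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

[7] J. V. Dillon, K. Balasubramanian, and G. Lebanon. Asymptotic analysis of generative semi-supervised learning. In *International Conference on Machine Learning*, 2010.

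[8] L. Dümbgen, R. J. Samworth, and J. A. Wellner. Bounding distributional errors via density ratios. *Bernoulli*, 27:818–852, 2021.

[9] P. Fox-Roberts and E. Rosten. Unbiased generative semi-supervised learning. *Journal of Machine Learning Research*, 15:367–443, 2014.

[10] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *ACM Symposium on Theory of Computing*, 2022.

[11] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[12] H. Shimodaira and H. Maeda. An information criterion for model selection with missing data via complete-data divergence. *Annals of the Institute of Statistical Mathematics*, 70:421–438, 2018.

[13] A. Țifrea, G. Yüce, A. Sanyal, and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. In *Advances in Neural Information Processing Systems*, 2023.

[14] A. Tversky. Intransitivity of preferences. *Psychological Review*, 76:31–48, 1969.

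[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 2000.

[16] V. Vandewalle, C. Biernacki, G. Celeux, and G. Govaert. A predictive deviance criterion for selecting a generative model in semi-supervised classification. Research Report 7377, INRIA, 2010.

[17] T. Yang and C. E. Priebe. The effect of model misspecification on semi-supervised classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33:2093–2103, 2011.
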